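# Escorting Policy Gradient One State at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The escort transform was proposed by Mei et al. (2020) as a replacement for the softmax in policy gradient methods. Their main theorem is an $O(1/t)$ convergence bound in finite Markov decision processes, stated for exponents $p\ge2$ and $p=1$. We give a short proof for every $p\ge 2$ from two observations: (1) an update rescales each parameter in the direction of its advantage, so every state improves, and (2) this improvement gives a scalar recursion for the largest sub-optimality over states. The proof uses no Hessian, Łojasiewicz inequality or change of measure, and it yields a smaller constant. We also prove that optimal action probabilities stay bounded away from zero, which the original theorem asserts without proof. For $p=1$ the original statement is false. We give a two-action counterexample, and recover the stated bound for a clipped update.

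## 1 Introduction

Policy gradient methods need a map from parameters to action probabilities, and the choice of this map affects how quickly they converge. With the softmax, gradient ascent reaches the optimal value [1] at rate $O(1/(c^2t))$, where $c$ is the infimum of the optimal action probabilities along the trajectory [8]. Mei et al. [7] proposed the *escort* transform instead, and showed that escort policy gradient (EPG) replaces $c^2$ by $c^{2-2/p}$. Their result for general Markov decision processes (MDPs) [7, Theorem 3] is the subject of this paper.

The original proof treats EPG as smooth non-concave optimization. It computes the Hessian of the transform, differentiates a resolvent twice, and controls parameter norms along Taylor segments through an auxiliary algorithm. It then applies a non-uniform Łojasiewicz inequality and changes the state distribution twice. The simplest alternative we know, due to Liu, Chen and Wei [5], avoids smoothness but covers only $p=2$.

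We first write EPG as a *multiplicative* update. In this form, every action contributes a nonnegative amount to the improvement at its state, so there is no error term to cancel.

Next we prove the theorem for all $p\ge2$ with three short lemmas. The first bounds the improvement at one state, and the second turns that bound into a rate. The third shows that $c>0$, without which the rate would be vacuous.

Finally we examine $p=1$. Here a parameter can jump across zero, and EPG can fail to converge. This clause of the theorem therefore cannot be proved as stated, but our argument establishes it once such jumps are prevented.

## 2 The Multiplicative Form of Escort Policy Gradient

Consider a finite MDP with states $\mathcal S$, actions $\mathcal A$, rewards $r(s,a)\in[0,1]$, transitions $\mathcal P$ and discount $\gamma\in[0,1)$. A policy $\pi$ has value $V^\pi(s)\in[0,1/(1-\gamma)]$ and advantage

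$$A^\pi(s,a):=r(s,a)+\gamma\sum_{s'}\mathcal P(s'|s,a)V^\pi(s')-V^\pi(s).$$

Thus $|A^\pi(s,a)|\le 1/(1-\gamma)$, and the Bellman equation reads $\sum_a\pi(a|s)A^\pi(s,a)=0$.

There is a deterministic policy that is optimal at all states [9]. Fix any such policy $\pi^*$, with actions $a^*(s)$, value $V^*$ and advantage $A^*$. Optimal actions need not be unique.

For a state distribution $\rho$, write $V^\pi(\rho):=\sum_s\rho(s)V^\pi(s)$. The algorithm uses a start distribution $\mu$ with $\min_s\mu(s)>0$, as is needed for the bound in [7] to be finite. The discounted state distribution is $d^\pi_\mu(s):=(1-\gamma)\sum_{k\ge0}\gamma^k\Pr(s_k=s\mid s_0\sim\mu,\pi)$, and it satisfies $(1-\gamma)\mu(s)\le d^\pi_\mu(s)\le1$.

**Definition 1** (EPG [7]). *For $p\ge1$, let $\pi_\theta(a|s):=|\theta(s,a)|^p/\|\theta(s,\cdot)\|_p^p$. Given $\eta>0$ and an initialization $\theta_1$ with no zero entry, EPG iterates*

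$$\theta_{t+1}(s,a)=\theta_t(s,a)+\frac{\eta\cdot\|\theta_t(s,\cdot)\|_p^2}{p^2}\cdot\frac{\partial V^{\pi_{\theta_t}}(\mu)}{\partial\theta_t(s,a)}. \tag{1}$$

We write $\pi_t,V_t,A_t$ for the policy, value and advantage at iteration $t$, and set

$$\delta_t(s):=V^*(s)-V_t(s)\ge0,\qquad \Delta_t:=\max_s\delta_t(s).$$

**Multiplicative update** Evaluating the gradient (Appendix A) turns Eq. (1) into

$$\theta_{t+1}(s,a)=\theta_t(s,a)\cdot\big(1+u_t(s,a)\big),\qquad u_t(s,a):=\frac{h_t(s)}{p}\cdot\pi_t(a|s)^{1-2/p}\cdot A_t(s,a), \tag{2}$$

where

$$h_t(s):=\frac{\eta\cdot d_\mu^{\pi_t}(s)}{1-\gamma}\in\Big[\eta\cdot\mu(s),\ \frac{\eta}{1-\gamma}\Big]. \tag{3}$$

The relative change $u_t$ has the sign of the advantage. When $p\ge2$, the exponent $1-2/p$ is nonnegative, so $u_t$ is also uniformly small. The range in Eq. (3) is all that the analysis needs to know about state distributions.

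## 3 Statewise Improvement for Escort Policy Gradient

Our main result bounds the sub-optimality at all states at once. Complete proofs are in the appendix.

**Theorem 1.** *Let $p\ge2$ and $0<\eta\le(1-\gamma)^2/4$. Then EPG satisfies $c:=\min_s\inf_{t\ge1}\pi_t(a^*(s)|s)>0$, and for every state distribution $\rho$ and all $t\ge1$,*

$$V^*(\rho)-V_t(\rho)\le\Delta_t\le\frac{2}{\eta\cdot(1-\gamma)^2\cdot c^{2-2/p}\cdot t}\cdot\Big\|\frac1\mu\Big\|_\infty. \tag{4}$$

**Corollary 1** (Theorem 3 of [7], $p\ge2$). *With $\eta=(1-\gamma)^3/(10\,|\mathcal A|^{2/p})$, which gives the learning rate of [7], we have $c>0$ and*

$$V^*(\rho)-V_t(\rho)\le\frac{20\,|\mathcal A|^{2/p}}{c^{2-2/p}(1-\gamma)^5\,t}\Big\|\frac1\mu\Big\|_\infty\le\frac{20\,|\mathcal A|^{2/p}\,|\mathcal S|}{c^{2-2/p}(1-\gamma)^6\,t}\Big\|\frac{d_\mu^{\pi^*}}{\mu}\Big\|_\infty^2\Big\|\frac1\mu\Big\|_\infty. \tag{5}$$

The first inequality is Eq. (4), and the second holds because $\|d_\mu^{\pi^*}/\mu\|_\infty\ge1$. The last expression is the bound of [7]. The shorter proof thus removes the factor $|\mathcal S|$, the squared mismatch coefficient and one power of the horizon.

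**Remark 1.** *With one state, $K$ actions, $\gamma=0$ and $\eta=2/(9K^{1/p})$, Eq. (4) becomes $9K^{1/p}/(c^{2-2/p}\,t)$. This is the gradient ascent bound of [7, Theorem 2] for $p\ge2$, so bandits need no separate analysis.*

The argument for $c>0$ also shows that EPG is eventually faster than the $\Theta(1/t)$ rate of the softmax [8].

**Proposition 1.** *In the setting of Theorem 1, $\Delta_t=O(t^{-p/(p-2)})$ for $p>2$, and $\Delta_t$ decays geometrically for $p=2$. The constants depend on the problem, $p$, $\eta$ and the initialization.*

**Relationship to existing analyses** The closest work is [5], which studies $p=2$ under the name Hadamard parameterization. It replaces smoothness by a one-step improvement bound, and we follow that idea. It also proves global convergence, a positive lower bound on the total probability of the optimal actions, and the $p=2$ case of Proposition 1, for learning rates up to a constant factor larger than ours. Liu, Li and Wei [6] develop statewise improvement into a general framework, which they apply to direct and softmax policies.

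Our proof simplifies this approach in two places. First, [5] works with a closed form for the normalizer of the new policy, obtained by expanding a square. We need only that the normalizer is at most $3/2$, and this holds for all $p\ge2$. Second, the sublinear bounds in [5, Theorem 2.2] and [6, Theorem 2.8] concern an average over states. Averaging brings in comparisons between state distributions, and a further comparison is needed to pass from $\mu$ to $\rho$. We track the maximum instead, and these steps disappear. Our Lemma 2 is a quadratic counterpart of [6, Theorems 2.12 and 2.13], which assume an improvement linear in the advantage.

**Other borrowed ideas** Monotonicity of the softmax update without a smoothness argument appears in [4]. Passing to the limiting advantages and sorting actions by their signs comes from [1]. The orthogonality of gradient and parameter for scale-invariant objectives is familiar from weight normalization [10], and is noted for $p=2$ in [5]. Controlling the resulting norm growth through progress in the objective is in the spirit of [2].

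## 4 Sign Changes: The Obstruction at $p=1$

In [7], the final bound of Eq. (5) is also claimed for $p=1$, where it does not involve $c$. However, $u_t$ is then unbounded, and the claim fails.

**Proposition 2** (Non-convergence). *Consider one state, $\gamma=0$, $r=(1,0)^\top$, $p=1$ and any $\eta>0$. Let $z:=\tan(\frac12\arctan\eta)$ and $\theta_1=(1,z)^\top$. Then no EPG iterate has a zero entry, and $\Delta_t=z/(1+z)$ for all $t\ge1$. Moreover, $\Delta_t\not\to0$ for almost every positive initialization.*

The learning rate of [7, Theorem 3] corresponds here to $\eta=1/40$. The claimed bound is $80/t$, while the sub-optimality stays above $0.012$. The gap in the original proof is its use of Taylor's theorem on a segment that may cross $\theta(s,a)=0$, where the transform with $p=1$ is not differentiable.

**Clipped update** Crossing zero is the only obstruction.

**Theorem 2.** *Let $p=1$ and $0<\eta\le(1-\gamma)^2/|\mathcal A|$. If $u_t$ is replaced by $\max\{u_t,-1/2\}$ in the update of Eq. (2), then for all $t\ge1$,*

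$$\Delta_t\le\frac{2}{\eta\cdot(1-\gamma)^2\cdot t}\cdot\Big\|\frac1\mu\Big\|_\infty. \tag{6}$$

*Unmodified EPG satisfies the same bound for as long as no parameter has reached or crossed zero.*

Taking $\eta=(1-\gamma)^3/(10|\mathcal A|^2)$ gives Eq. (5) with $p=1$ for the clipped update.

## 5 Conclusion and Future Work

The convergence theorem for EPG follows from the sign of a multiplicative update and a recursion for the worst state. This proves the theorem for all $p\ge2$, including the positivity of its constant, and identifies the correction needed at $p=1$. We have not revisited the results of [7] on softmax escape times, gradient flow, entropy regularization or cross entropy. Our proof that $c>0$ is qualitative, and an explicit lower bound in terms of the MDP and the initialization is a natural next step.

# Appendix

Appendix A derives the standard identities we use. Appendix B treats $p\ge2$, and Appendix C treats $p=1$.

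## A Calculations for Section 2 (Multiplicative Form)

For policies $\pi$ and $\pi'$, let $P_{\pi'}$ be the state transition matrix of $\pi'$, and let $g(s):=\sum_a\pi'(a|s)A^\pi(s,a)$. The Bellman equation for $\pi'$ gives the performance difference identity [3],

$$V^{\pi'}-V^\pi=g+\gamma P_{\pi'}(V^{\pi'}-V^\pi)=\sum_{k\ge0}\gamma^kP_{\pi'}^k\,g. \tag{7}$$

With $(\pi',\pi)=(\pi^*,\pi_t)$, the first equality implies

$$A_t(s,a^*(s))\ge\delta_t(s)-\gamma\cdot\Delta_t. \tag{8}$$

To obtain the policy gradient [11], average Eq. (7) over $\mu$:

$$V^{\pi_{\theta'}}(\mu)-V^{\pi_\theta}(\mu)=\sum_s\frac{d_\mu^{\pi_{\theta'}}(s)}{(1-\gamma)\,\|\theta'(s,\cdot)\|_p^p}\sum_a|\theta'(s,a)|^p\,A^{\pi_\theta}(s,a).$$

The inner sum vanishes at $\theta'=\theta$ and its coefficient is continuous in $\theta'$, so only the inner sum needs to be differentiated. If $\theta$ has no zero entry, we get

$$\frac{\partial V^{\pi_\theta}(\mu)}{\partial\theta(s,a)}=\frac{d_\mu^{\pi_\theta}(s)}{1-\gamma}\cdot\frac{p\cdot\pi_\theta(a|s)}{\theta(s,a)}\cdot A^{\pi_\theta}(s,a).$$

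Substituting this into Eq. (1) and using $\theta(s,a)^2=\|\theta(s,\cdot)\|_p^2\,\pi_\theta(a|s)^{2/p}$ gives Eq. (2).

## B Proofs for Section 3 (Statewise Improvement)

Lemmas 1 and 3 assume the hypotheses of Theorem 1, under which $h_t(s)\le(1-\gamma)/4$. We write $[x]_+:=\max\{x,0\}$.

**Lemma 1** (Statewise improvement). *No parameter ever vanishes or changes sign, and for all $s$ and $t$,*

$$V_{t+1}(s)-V_t(s)\ge\frac{h_t(s)}2\sum_a\pi_t(a|s)^{2-2/p}\cdot A_t(s,a)^2.$$

*Proof.* Since $p\ge2$, Eq. (2) gives $|u_t|\le1/(4p)$, and the first claim follows by induction. Fix $s$ and omit it from the notation. We have

$$\pi_{t+1}(a)=\frac{\pi_t(a)(1+u_t(a))^p}{Z},\qquad Z:=\sum_a\pi_t(a)(1+u_t(a))^p\le e^{1/4}\le\frac32.$$

For $|u|\le1/(4p)$, the derivative of $(1+u)^p$ is at least $3p/4$, by Bernoulli's inequality. Therefore,

$$
\begin{aligned}
\sum_a\pi_{t+1}(a)A_t(a)&=\frac1Z\sum_a\pi_t(a)\big[(1+u_t(a))^p-1\big]A_t(a)&&\Big(\textstyle\sum_a\pi_t(a)A_t(a)=0\Big)\\
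&\ge\frac p2\sum_a\pi_t(a)\,u_t(a)\,A_t(a)&&\big(u_t(a)A_t(a)\ge0\big)\\
&=\frac{h_t}2\sum_a\pi_t(a)^{2-2/p}A_t(a)^2.&&\text{(by Eq. (2))}
\end{aligned}
$$

The left side is $g(s)$ in Eq. (7) for $(\pi',\pi)=(\pi_{t+1},\pi_t)$. It is nonnegative at every state, so $V_{t+1}-V_t\ge g$. $\square$

**Lemma 2** (Worst-state recursion). *Let $\kappa\in(0,1/2]$. If a sequence of policies satisfies $V_{t+1}(s)-V_t(s)\ge\kappa\,[A_t(s,a^*(s))]_+^2$ for all $s$ and all $t<T$, then $\Delta_T\le1/(\kappa(1-\gamma)^2T)$.*

*Proof.* Fix $s$ and $t<T$. Let $y:=(1-\gamma)\Delta_t\in[0,1]$ and $w:=\Delta_t-\delta_t(s)\ge0$. Eq. (8) says that $A_t(s,a^*(s))\ge y-w$. By convexity, $[y-w]_+^2\ge y^2-2yw$. Hence

$$\delta_{t+1}(s)\le\Delta_t-w-\kappa\,(y^2-2yw)\le\Delta_t-\kappa\,y^2.\qquad(2\kappa y\le1)$$

Maximizing over $s$ shows that $z_t:=\kappa(1-\gamma)^2\Delta_t$ satisfies $z_{t+1}\le z_t-z_t^2\le z_t/(1+z_t)$. Since $z_1\le1$, induction gives $z_T\le1/T$. $\square$

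These two lemmas give the rate. The next one shows that its constant is finite.

**Lemma 3** (Positivity). *We have $\sum_t\Delta_t<\infty$ and $c>0$.*

*Proof.* **First part: the norms are bounded above and below.** Fix $s$ and omit it from the notation. By Eq. (2), $\theta_t(a)^2u_t(a)=(h_t/p)\|\theta_t\|_p^2\,\pi_t(a)A_t(a)$, which sums to zero over $a$. Hence

$$
\begin{aligned}
0\le\|\theta_{t+1}\|_2^2-\|\theta_t\|_2^2&=\sum_a\theta_t(a)^2u_t(a)^2=\frac{h_t^2}{p^2}\,\|\theta_t\|_p^2\sum_a\pi_t(a)^{2-2/p}A_t(a)^2\\
&\le\|\theta_t\|_2^2\cdot(1-\gamma)\big(V_{t+1}(s)-V_t(s)\big),
\end{aligned}
$$

by Lemma 1, $\|\cdot\|_p\le\|\cdot\|_2$ and $2h_t/p^2\le1-\gamma$. The value increments sum to at most $1/(1-\gamma)$, so $1+x\le e^x$ gives $\|\theta_1\|_2^2\le\|\theta_t\|_2^2\le e\,\|\theta_1\|_2^2$. By equivalence of norms, $\|\theta_t(s,\cdot)\|_p$ stays between two positive constants.

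**Second part: the sub-optimalities are summable.** The values $V_t$ are nondecreasing and bounded, so $A_t$ converges to some $A_\infty$. By Eq. (2),

$$|\theta_{t+1}(s,a)|-|\theta_t(s,a)|=\frac{h_t(s)}p\cdot\|\theta_t(s,\cdot)\|_p\cdot\pi_t(a|s)^{1-1/p}\cdot A_t(s,a). \tag{9}$$

Suppose $A_\infty(s,a)\ne0$. Then the bounded sequence $|\theta_t(s,a)|$ is eventually monotone, so its increments are absolutely summable. By Eq. (3) and the first part, their magnitudes are eventually at least a positive constant times $\pi_t(a|s)$. Thus

$$A_\infty(s,a)\ne0\quad\Longrightarrow\quad\sum_t\pi_t(a|s)<\infty. \tag{10}$$

For such a pair, $|\theta_t(s,a)|=\|\theta_t(s,\cdot)\|_p\,\pi_t(a|s)^{1/p}\to0$. A positive, eventually increasing sequence cannot tend to zero, so $A_\infty\le0$ everywhere.

Applying Eq. (8) at a worst state gives $(1-\gamma)\Delta_t\le\max_{s,a}A_t(s,a)$. Hence $\Delta_t\to0$ and $A_\infty=A^*$. Now Eq. (7) with $(\pi',\pi)=(\pi_t,\pi^*)$ gives

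$$(1-\gamma)\cdot\Delta_t\le\sum_{s,a}\pi_t(a|s)\cdot|A^*(s,a)|, \tag{11}$$

and the right side is summable by Eq. (10).

**Third part: optimal actions retain probability.** By Eq. (8), $A_t(s,a^*(s))\ge-\Delta_t$, so $u_t(s,a^*(s))\ge-(1-\gamma)\Delta_t/8\ge-1/8$. Therefore, for all $t$,

$$|\theta_t(s,a^*(s))|\ge|\theta_1(s,a^*(s))|\cdot\prod_{k=1}^\infty\Big(1-\frac{(1-\gamma)\Delta_k}8\Big).$$

The product is positive because $\sum_k\Delta_k<\infty$. Since $\|\theta_t(s,\cdot)\|_p$ is bounded, $c>0$. $\square$

**Theorem 1.** *For $p\ge2$ and $0<\eta\le(1-\gamma)^2/4$, we have $c>0$ and Eq. (4) holds.*

*Proof.* Lemma 3 gives $c>0$. Keep only the term $a=a^*(s)$ in Lemma 1 and use Eq. (3). This verifies the hypothesis of Lemma 2 with $\kappa=\frac12\,\eta\,c^{2-2/p}\min_s\mu(s)\le\frac12$, and Eq. (4) follows. $\square$

**Proposition 1.** *We have $\Delta_t=O(t^{-p/(p-2)})$ for $p>2$, with geometric decay for $p=2$.*

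*Proof.* Suppose $A^*(s,a)<0$, and let $x_t:=|\theta_t(s,a)|$. By Eqs. (3) and (9), the norm bounds and $A_t\to A^*$, there is $b>0$ such that $0<x_{t+1}\le x_t(1-b\,x_t^{p-2})$ for all large $t$. For $p=2$ this is geometric decay. For $p>2$, Bernoulli's inequality gives $x_{t+1}^{2-p}\ge x_t^{2-p}+(p-2)\,b$, so $x_t=O(t^{-1/(p-2)})$. Since $\pi_t(a|s)=O(x_t^p)$, Eq. (11) completes the proof. $\square$

## C Proofs for Section 4 (Sign Changes)

**Proposition 2.** *For $p=1$ and $r=(1,0)^\top$, EPG has constant sub-optimality $z/(1+z)$ from $\theta_1=(1,z)^\top$, and fails to approach the optimal value from almost every positive initialization.*

*Proof.* At $\theta=(x,y)^\top$ with $x>0$ and $y\ne0$, the objective is $x/(x+|y|)$. Eq. (1) becomes

$$(x,y)\mapsto\big(x+\eta\,|y|,\ y-\eta\,x\,\mathrm{sgn}(y)\big).$$

The first coordinate stays positive. Let $\phi_t:=\arctan(|y_t|/x_t)$ and $\alpha:=\arctan\eta$. The subtraction formula for the tangent gives

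$$\phi_{t+1}=|\phi_t-\alpha|,\qquad\text{while}\qquad\Delta_t=\frac{\tan\phi_t}{1+\tan\phi_t}.$$

If $\theta_1=(1,z)^\top$, then $\phi_t=\alpha/2$ for all $t$, which proves the first claim. More generally, if $\phi_1$ is not an integer multiple of $\alpha$, then no $\phi_t$ is such a multiple. In that case $y_t\neq0$ for all $t$, so every gradient exists. Since $\phi_t+\phi_{t+1}\ge\alpha$, we have $\Delta_t\not\to0$. $\square$

**Theorem 2.** *For $p=1$ and $0<\eta\le(1-\gamma)^2/|\mathcal A|$, Eq. (6) holds for the clipped update, and for unmodified EPG before any parameter reaches or crosses zero.*

*Proof.* Fix $s$ and omit it from the notation. Let $v(a)$ be the relative change actually applied at step $t$, namely $\max\{u_t(a),-1/2\}$ or $u_t(a)$. In both cases $v(a)>-1$, and $v(a)$ has the sign of $A_t(a)$. Moreover, $\pi_t(a)v(a)=h_tA_t(a)$ whenever $A_t(a)\ge0$. Hence

$$Z:=\sum_a\pi_t(a)(1+v(a))\le1+h_t\sum_a[A_t(a)]_+\le1+\frac{\eta\,|\mathcal A|}{(1-\gamma)^2}\le2,$$

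and

$$\sum_a\pi_{t+1}(a)A_t(a)=\frac1Z\sum_a\pi_t(a)\,v(a)\,A_t(a)\ge\frac{h_t}2\,[A_t(a^*)]_+^2.$$

This holds at every state, so by Eq. (7) the same lower bound holds for $V_{t+1}(s)-V_t(s)$. Lemma 2 with $\kappa=\frac12\,\eta\min_s\mu(s)\le\frac12$ gives Eq. (6). $\square$
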